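# Filtered Stochastic Gradient Algorithms Are Heavy-Tailed: The Exact Worst-Case Tail Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen et al. (2019) analyze SGD and Hogwild! without assuming bounded gradients. Their general recursion includes a random filter that keeps a fraction $1/D$ of the coordinates of each stochastic gradient. We ask how large the gradients become along its trajectory, when the component functions are convex and $L$-smooth and the noise at the optimum is bounded. Without a filter the tails are exponential, even under inconsistent reads. With a filter they can follow a power law, however small the step size $\eta$ is, and this happens for almost every overdetermined least squares problem. For every $D\ge2$ the worst-case tail index is exactly $4/(\eta LD)$, and a delay $\tau$ lowers it by at most $6\tau$. With batches of size $k$ the worst-case index has order $(k\ln k)^{2/3}/(\eta LD)$, which is sublinear in $k$. We also determine the order of the tail of the largest gradient under polynomially diminishing step sizes.

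## 1 Introduction

Consider the problem

$$\min_{w\in\mathbb R^d}\big\{F(w)=\mathbb E[f(w;\xi)]\big\},\tag{1}$$

where $\mathbb E[\nabla f(w;\xi)]=\nabla F(w)$. Finite sums are the case in which $\xi$ is uniform on $\{1,\dots,n\}$.

**Assumption 1.** $F$ is $\mu$-strongly convex, with minimizer $w_*$.

Nguyen et al. (2019) point out that this assumption rules out a uniform bound on the stochastic gradients. They prove mean square convergence without such a bound for a recursion that extends SGD in two ways. Reads may be stale and inconsistent, as in Hogwild! (Recht et al., 2011). In addition, a random *filter* may keep only one of $D$ blocks of the gradient. In their results the filter multiplies the error by $D$ and divides the number of coordinate updates by about $D$, so it appears to be harmless.

Their paper contains two statements about the size of the gradients along a trajectory. The first is the example $f_1(w)=w^2/2$, $f_2(w)=w$, in which the gradients grow linearly in $\sum_{j<t}\eta_j$ with probability $2^{-t}$. The second is an upper bound proportional to $\exp(LD\sum_{j<t}\eta_j)$, proved in their Appendix D.5. At a constant step size, the first behavior corresponds to an exponential tail and the second to a power law. We ask which one is correct. The answer depends on whether there is a filter.

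Power laws arise from products of random matrices that sometimes expand (Kesten, 1973). Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) apply this mechanism to SGD, for example with Gaussian features, where some steps overshoot. Durmus et al. (2021) show that polynomial tails can occur in linear stochastic approximation when the sampled matrices are not positive semidefinite. Heavy tails can also be inherited from the noise (Li et al., 2026).

None of these causes is present for plain SGD in our setting. A gradient step of size at most $2/L$ on a convex $L$-smooth function is nonexpansive. Light-tail guarantees for plain SGD under various noise assumptions are given by Merad and Gaïffas (2023) and Galli et al. (2026).

For filtered gradients, the analyses we know concern second moments (Wangni et al., 2018; Razaviyayn et al., 2019; Philippenko and Dieuleveut, 2024). The higher moment bounds of Dieuleveut et al. (2020) require almost surely cocoercive update directions, a property the filter destroys. For least squares one can use the bounds on random matrix products of Huang et al. (2022) and Durmus et al. (2021). They control moments up to order about $\mu/(\eta L^2D^2)$. We enlarge this range by a factor of order $DL/\mu$, extend it to nonquadratic losses and inconsistent reads, and determine its exact endpoint.

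### 1.1 Contribution

- Unfiltered Hogwild! has exponential tails, even if the reads depend adversarially on past samples (Theorem 1).
- For $D\ge2$, the moment of order $p\ge2$ stays bounded if $\eta LD(p+6\tau)<4$ (Theorem 2). The constant $4$ is optimal for every $D\ge 2$ and every $\eta<2/(LD)$ (Theorem 3).
- Almost every overdetermined least squares problem has a tail index of order $1/\eta$ under a block filter (Theorem 4).
- For $\eta_t\propto(t+1)^{-\gamma}$, the largest gradient on these problems exceeds $r$ with probability $\exp(-\Theta((\ln r)^{1/(1-\gamma)}))$. No problem has a tail of heavier order (Theorem 5).
- With batches of size $k$, the worst-case tail index is $(k\ln(ek))^{2/3}/(\eta LD)$ up to absolute constants (Theorem 6).

### 1.2 Organization

Section 2 gives the recursion and the assumptions. Section 3 treats constant step sizes. Section 4 treats diminishing step sizes and batches. The proofs are in the appendices.

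## 2 Framework for the Tail Analysis

**Assumption 2.** Every realization $f(\cdot;\xi)$ is convex and has an $L$-Lipschitz gradient.

**Assumption 3.** $\|\nabla f(w_*;\xi)\|\le G$ for every $\xi$.

Assumption 3 concerns the single point $w_*$ and holds for every finite sum. It ensures that any heavy tail is produced by the algorithm.

### 2.1 Recursion

Starting from a fixed $w_0$, the recursion of Nguyen et al. is

$$w_{t+1}=w_t-\eta_t\,d_{\xi_t}S_t\nabla f(\hat w_t;\xi_t).\tag{2}$$

The pairs $(\xi_t,S_t)$ are i.i.d. The filter $S$ is a diagonal 0/1 matrix, which we identify with a set of coordinates. Let $D_\xi$ be the set of coordinates in which $\nabla f(\cdot;\xi)$ is not identically zero. For an integer $D\ge1$ we require

$$\mathbb P(i\in S\mid\xi)=1/d_\xi\quad(i\in D_\xi),\qquad 1\le d_\xi\le D.$$

The case $D=1$ is unfiltered. The *block filter* of Nguyen et al. splits $D_\xi$ into $\min\{D,|D_\xi|\}$ nearly equal blocks and selects one uniformly. Our moment bounds hold for all filters above, including random subsets and independent coordinates. Our heavy-tailed examples use the block filter.

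Write $x_t=w_t-w_*$ and $s_t=w_t-w_{t+1}$, with $s_t=0$ for $t<0$.

**Assumption 4 (delay $\tau$).** We have $\hat w_t=w_t+\sum_{j=t-\tau}^{t-1}\Lambda_{t,j}s_j$ for diagonal 0/1 matrices $\Lambda_{t,j}$. The pair $(\xi_t,S_t)$ is independent of the $\sigma$-algebra $\mathcal F_t$ generated by the past and by these matrices.

Assumptions 1–4 are in force throughout.

### 2.2 Tail Index

For a constant step size $\eta$, the *tail index* is

$$p_*=\sup\Big\{p:\ \sup_t\mathbb E\|w_t-w_*\|^p<\infty\Big\}.$$

Since $\mu\|x_t\|\le\sup_\xi\|\nabla f(w_t;\xi)\|\le L\|x_t\|+G$, it is also the tail index of the largest stochastic gradient at $w_t$.

**Lemma 1.** *If $\tau=0$ and $\eta LD<2$, the recursion has a unique invariant law with finite second moment. The iterates converge in distribution to a vector $w_\infty$ with this law.*

By Fatou's lemma, $\mathbb E\|w_\infty-w_*\|^p=\infty$ implies $p_*\le p$. We prove all our upper bounds on $p_*$ in this stronger form, so they are not transient effects.

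## 3 Tails for a Constant Step Size

### 3.1 A Recursion for Higher Moments

As in Peng et al. (2016), we add the recent steps to the squared error:

$$V_t=\|x_t\|^2+\sum_{i=1}^{\tau}(\tau+1-i)\|s_{t-i}\|^2,\qquad N_t=\big(\mathbb EV_t^{p/2}\big)^{2/p}.$$

Put $(\bar D,\bar p)=(D,p)$ if $D\ge2$, and $(\bar D,\bar p)=(2,1)$ if $D=1$.

**Lemma 2.** *Let $p\ge2$ and $0<\epsilon<1$. If $\eta_tL\bar D(\bar p+6\tau)\le4(1-\epsilon)$, then*

$$N_{t+1}\le e^{-\rho_t/(p\bar D)}\max\{N_t,B_t\},$$

*where*

$$\rho_t=\frac\mu L\big(1-e^{-\epsilon p\eta_tL\bar D/4}\big),\qquad B_t=\frac{12p(p+6\tau)\eta_t^2\bar D^2G^2}{\epsilon\rho_t}.$$

The proof first shows that every filter is dominated by one that acts on just two sets of coordinates: those where the update increases the error, and those where it does not. The choice between these sets is a random sign. The hypercontractive two-point inequality then controls its effect with the optimal constant.

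### 3.2 Without a Filter

For $D=1$ the condition of Lemma 2 does not involve $p$.

**Theorem 1.** *If $D=1$ and $\eta L(1+6\tau)<2$, then $\sup_t\mathbb E\exp(c\|w_t-w_*\|)<\infty$ for some $c>0$.*

The example of Nguyen et al. shows that the exponential order cannot be improved.

### 3.3 With a Filter

**Theorem 2.** *Let $D\ge2$, $p\ge2$, $0<\epsilon<1$ and $\eta LD(p+6\tau)\le4(1-\epsilon)$. Then for every $t$,*

$$\big(\mathbb E\|w_t-w_*\|^p\big)^{2/p}\le\max\Big\{e^{-\epsilon\mu\eta t/8}\|w_0-w_*\|^2,\ \frac{96(p+6\tau)\eta DG^2}{\epsilon^2\mu}\Big\}.$$

**Theorem 3.** *Let $D\ge2$, $\eta LD<2$ and $p>4/(\eta LD)$. There is a strongly convex average of four convex $L$-smooth quadratics on $\mathbb R^D$ for which the block filter with $\tau=0$ gives $\mathbb E\|w_\infty-w_*\|^p=\infty$.*

Take the infimum over all problems and filters with the given $L$ and $D$. For $\tau=0$, $D\ge2$ and $\eta LD<2$, the two theorems give

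$$\inf p_*=\frac{4}{\eta LD}.\tag{3}$$

With delay $\tau$ the infimum lies between $4/(\eta LD)-6\tau$ and $4/(\eta LD)$, provided the first number exceeds $2$.

**Remark 1.** At the step sizes $1/(4LD)$ and $1/(2LD)$ that appear in Nguyen et al., the index (3) equals $16$ and $8$. For any $\eta>1/(LD)$ the fourth moment can be infinite.

**Remark 2.** By Markov's inequality, $\|w_t-w_*\|^2$ is at most $e^2$ times the bound of Theorem 2 with probability $1-e^{-p}$. Thus, for small delay, a sub-Gaussian bound holds down to failure probabilities $\exp(-\Theta(1/(\eta LD)))$. Theorem 3 shows that no such bound can hold at all confidence levels.

### 3.4 Least Squares

Heavy tails do not require a specially designed problem. Let $f_i(w)=\frac12(\langle a_i,w\rangle-y_i)^2$ for $1\le i\le n$, and let $A$ be the matrix with rows $a_i^\top$.

**Theorem 4.** *Let $n>d\ge D\ge2$. Suppose that every square submatrix of $A$ is nonsingular and that $Aw=y$ has no solution. Use $\tau=0$ and the block filter, with the same partition for all samples. Then there are $\eta_*,C>0$ such that for every $\eta\le\eta_*$,*

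$$\mathbb P(\|w_\infty-w_*\|>r)\ge c_\eta\,r^{-C/\eta}\qquad(r\ge1),$$

*with $c_\eta>0$. In particular $4/(\eta LD)\le p_*\le C/\eta$.*

The hypotheses hold for Lebesgue-almost every $(A,y)$.

**Remark 3.** A run of the filter pairs equations with blocks of unknowns, as in the Gauss–Seidel method, where a bad pairing can diverge (see Razaviyayn et al., 2019). We show that a bad pairing always exists. The proof adapts the sign argument for Pólya's (1913) problem on permanents and determinants.

**Remark 4.** The growth of the loss matters. For $\ell_2$-regularized logistic regression and small $\eta$, an update contracts each selected coordinate and adds a bounded amount. The iterates then stay bounded under any filter.

## 4 Tails for Large Step Sizes and Batches

### 4.1 Large Diminishing Step Sizes

Let $\eta_t=\eta_0(t+1)^{-\gamma}$ with $0<\gamma<1$, and let $M=\sup_t\|w_t-w_*\|$. Up to constants, $M$ is the best gradient bound that is valid along the whole trajectory.

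**Theorem 5.** *We have $w_t\to w_*$ almost surely. There is $c>0$ such that for all large $r$,*

$$\mathbb P(M>r)\le\begin{cases}e^{-cr},&D=1,\\ \exp\big(-c(\ln r)^{1/(1-\gamma)}\big),&D\ge2.\end{cases}$$

*For the problems and filters of Theorem 4, there is $C$ such that $\mathbb P(M>r)\ge\exp(-C(\ln r)^{1/(1-\gamma)})$ for all large $r$.*

For example, step sizes proportional to $1/\sqrt{t+1}$ give a tail of log-normal type.

### 4.2 Batch Mode

In the batch mode of Nguyen et al. (2019, Section 4.2), there is no delay and $\eta LD\le1/2$. Each iteration averages $k$ independent realizations and applies one filter to the gradient of the average.

**Theorem 6.** *There are absolute constants $c,C>0$ such that for all $k\ge1$, $D\ge2$ and $\eta LD\le1/2$, the batch recursion satisfies*

$$c\,\frac{(k\ln(ek))^{2/3}}{\eta LD}\ \le\ \inf p_*\ \le\ C\,\frac{(k\ln(ek))^{2/3}}{\eta LD}.$$

**Remark 5.** In mean square bounds, the noise term depends on $\eta$ and $k$ only through $\eta/k$. The tail behaves differently. If $\eta$ and $k$ grow in proportion, the worst-case index falls like $k^{-1/3}$, up to the logarithm.

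The exponent comes from two rare events in succession. First, unusual batches move the iterate by a relative amount $\delta$ in a direction of high curvature. The filter then avoids that direction long enough to turn the displacement into a doubling of the error. The negative log-probabilities have orders $\delta k\ln k/(\eta LD)$ and $\delta^{-2}/(\eta LD)$. They balance at $\delta\approx(k\ln k)^{-1/3}$.

## 5 Conclusion

The two extensions of SGD in recursion (2) have different effects on the tails. Bounded delay preserves exponential tails at small step sizes. A coordinate filter produces power laws on almost every overdetermined least squares problem, with exact worst-case index $4/(\eta LD)$, and batching raises the worst-case index only sublinearly. We do not claim that the correction $6\tau$ is sharp, and we have not determined the best constants in Theorems 5 and 6.

## Appendix A. Review of Useful Inequalities

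Throughout the appendices $q=p/2$, and for a constant step size $\theta=\eta LD$.

**Lemma 3** (Bonami, 1970; Ball et al., 1994). *For $p\ge2$ and $a,b\in\mathbb R^d$,*

$$\Big(\frac{\|a+b\|^p+\|a-b\|^p}{2}\Big)^{2/p}\le\|a\|^2+(p-1)\|b\|^2.$$

The vector case follows from the scalar case, since for fixed norms the left side is largest for parallel vectors. Inequalities of this type also underlie the bounds of Huang et al. (2022).

If $X$ has mean zero and $\|X\|\le K$, then

$$(\mathbb E\|a+X\|^p)^{2/p}\le\|a\|^2+4(p-1)K^2.\tag{4}$$

Indeed, by Jensen's inequality we may replace $X$ by the symmetric vector $X-X'$, where $X'$ is an independent copy, and then apply Lemma 3.

**Lemma 4** (Nesterov, 2004; Johnson and Zhang, 2013). *Let $x=w-w'$ and $h=\nabla f(w;\xi)-\nabla f(w';\xi)$. Then*

$$\|h\|^2\le L\langle h,x\rangle\le L^2\|x\|^2,\qquad\mathbb E\langle h,x\rangle\ge\mu\|x\|^2.$$

*If $w'=w_*$, then also $\mathbb E\|h\|^2\le2L[F(w)-F(w_*)]$.*

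**Lemma 5** (Pinelis, 1994, Theorem 3.4). *Let $X_i\in\mathbb R^d$ be independent with mean zero, $\|X_i\|\le a$ and $\sum_i\mathbb E\|X_i\|^2\le\sigma^2$. With $H(u)=(1+u)\ln(1+u)-u$,*

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{\sigma^2}{a^2}H\Big(\frac{ar}{\sigma^2}\Big)\Big)\le2\Big(\frac{ar}{\sigma^2}\Big)^{-r/(2a)}.$$

The second inequality uses $H(u)\ge\frac u2\ln(1+u)$.

## Appendix B. Moment Bounds

### B.1 Proof of Lemma 1

We use the coupling of Dieuleveut et al. (2020). Run two copies with the same $(\xi,S)$, and let $x$ be their difference. By Lemma 4,

$$\mathbb E\|x-\eta d_\xi Sh\|^2\le\|x\|^2-2\eta\,\mathbb E\langle h,x\rangle+\eta^2D\,\mathbb E\|h\|^2\le(1-\eta\mu(2-\theta))\|x\|^2.$$

The transition kernel preserves finite second moments and is a strict contraction in the 2-Wasserstein distance. Banach's fixed point theorem gives the claim. ∎

### B.2 Reduction to Two Blocks

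**Lemma 6.** *Let $W\ge0$ and $q\ge1$. Let $\Delta(S)=\sum_{i\in S}\Delta_i$ satisfy $\Delta(S)\ge-W$ for every set $S$. Let $S$ be random with $\mathbb P(i\in S)=1/d'$ whenever $\Delta_i\ne0$, where $d'\le D$. Put $S_+=\{i:\Delta_i>0\}$ and let $S_-$ be its complement. Then*

$$\mathbb E\Big(W+\frac{d'}D\Delta(S)\Big)^q\le\Big(1-\frac2D\Big)W^q+\frac1D\sum_\pm\big(W+\Delta(S_\pm)\big)^q.$$

*Proof.* The function $\phi(z)=(W+z)^q-W^q$ is convex on $[-W,\infty)$ and $\phi(0)=0$. Hence $\phi(tz)\le t\phi(z)$ for $0\le t\le1$, and $\phi(z+z')\le\phi(z)+\phi(z')$ for $z'\le0\le z$. Therefore

$$\phi\Big(\frac{d'}D\Delta(S)\Big)\le\frac{d'}D\sum_\pm\phi(\Delta(S\cap S_\pm))\le\frac{d'}D\sum_\pm\frac{\Delta(S\cap S_\pm)}{\Delta(S_\pm)}\,\phi(\Delta(S_\pm)),$$

where a term with $\Delta(S_\pm)=0$ is omitted. Each ratio has expectation $1/d'$. ∎

### B.3 Proof of Lemma 2

Condition on $\mathcal F_t$ and drop the index $t$. Put

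$$\alpha=\eta\bar D,\quad g=\nabla f(\hat w;\xi),\quad\hat x=\hat w-w_*,\quad Q=\sum_{i=1}^\tau\|s_{t-i}\|^2,\quad W=V-Q.$$

Then $W\ge\|x\|^2$, $\|\hat x-x\|^2\le\tau Q$, and

$$V_{t+1}=W-2\langle x,s_t\rangle+(1+\tau)\|s_t\|^2.$$

**Expectation over the filter.** We claim that

$$\mathbb E[V_{t+1}^q\mid\xi]\le\Big(1-\frac2{\bar D}\Big)V^q+\frac2{\bar D}Y^q,\qquad Y=W-\alpha\langle x,g\rangle+\Big(\frac{\bar p}4+\tau\Big)\alpha^2\|g\|^2.\tag{5}$$

For $D=1$ we have $s_t=\alpha g/2$, so $V_{t+1}\le Y$.

For $D\ge2$, set $\Delta(S)=-2\alpha\langle x,Sg\rangle+(1+\tau)\alpha^2\|Sg\|^2$. This is additive over coordinates and at least $-W$. Also $V_{t+1}\le W+(d_\xi/D)\Delta(S)$, so Lemma 6 applies. With the orthogonal matrix $J=S_+-S_-$,

$$W+\Delta(S_\pm)\le\Big\|x-\frac\alpha2g\mp\frac\alpha2Jg\Big\|^2+(W-\|x\|^2)+\tau\alpha^2\|g\|^2.$$

By Lemma 3, the $L^q$ norm of the first term over a uniform sign is at most

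$$\Big\|x-\frac\alpha2g\Big\|^2+\frac{p-1}4\alpha^2\|g\|^2=\|x\|^2-\alpha\langle x,g\rangle+\frac p4\alpha^2\|g\|^2.$$

Minkowski's inequality now gives (5).

**Splitting $Y$.** Write $g=h+g_*$ with $g_*=\nabla f(w_*;\xi)$. Put $a=\langle h,\hat x\rangle$ and $P=\bar p+6\tau$. We have

$$-\alpha\langle x,h\rangle\le-\alpha a+\frac Q2+\frac\tau2\alpha^2\|h\|^2,\qquad\|g\|^2\le\Big(1+\frac\epsilon2\Big)\|h\|^2+\frac3\epsilon G^2.$$

Since $\|h\|^2\le La$ and $\alpha LP\le4(1-\epsilon)$, the terms containing $\|h\|^2$ sum to at most

$$\Big(1+\frac\epsilon2\Big)\frac P4\alpha^2La\le\Big(1-\frac\epsilon2\Big)\alpha a.$$

Thus $0\le Y\le(Y_1+Y_2)/2$, where

$$Y_1=V-Q-\epsilon\alpha a,\qquad Y_2=\|x-\alpha g_*\|^2+(V-\|x\|^2)+\frac{3P}{2\epsilon}\alpha^2G^2.$$

**Expectation over the sample.** Let $\omega=a/(L\|\hat x\|^2)$, with $\omega=1$ if $\hat x=0$. By Lemma 4, $0\le\omega\le1$ and $\mathbb E\omega\ge\mu/L$. Since $V\le2\|\hat x\|^2+3\tau Q$ and $\alpha L\tau\le2/3$,

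$$Q+\epsilon\alpha a\ge\omega\epsilon\alpha L\Big(\frac32\tau Q+\|\hat x\|^2\Big)\ge\frac{\omega\epsilon\alpha L}2V.$$

With $z=\epsilon p\alpha L/4$, this gives $(Y_1)_+^q\le V^qe^{-\omega z}\le V^q(1-\omega(1-e^{-z}))$. Hence $\mathbb E(Y_1)_+^q\le(1-\rho)V^q$.

By (4) and Minkowski's inequality, $\mathbb EY_2^q\le(V+\beta)^q$ with $\beta=6(p+6\tau)\alpha^2G^2/\epsilon$. By convexity, (5) now yields

$$\mathbb E[V_{t+1}^q\mid\mathcal F_t]\le\Phi(V_t),\qquad\Phi(v)=\Big(1-\frac{1+\rho}{\bar D}\Big)v^q+\frac1{\bar D}(v+\beta)^q.$$

Another use of Minkowski's inequality gives $N_{t+1}^q\le\Phi(N_t)$.

The function $\Phi$ is increasing. For $v\ge4q\beta/\rho=B$ we have $(v+\beta)^q\le e^{\rho/4}v^q\le(1+\rho/2)v^q$, so $\Phi(v)\le(1-\rho/(2\bar D))v^q$. Apply this to $v=\max\{N_t,B\}$ and take $q$-th roots. ∎

### B.4 Proofs of Theorems 1 and 2

For a constant step size, Lemma 2 gives $N_t\le\max\{e^{-\rho t/(p\bar D)}\|x_0\|^2,B\}$.

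In Theorem 1, a single $\epsilon$ works for every $p\ge2$, and $\rho$ increases with $p$. Hence $B\le Cp^2$ and $\sup_t\mathbb E\|x_t\|^p\le(C'p)^p$ for all $p\ge2$. Summing the exponential series proves the claim.

In Theorem 2, we have $\epsilon p\theta/4\le1$, so $\rho\ge\epsilon p\eta D\mu/8$. Substituting this bound proves the claim. ∎

## Appendix C. Heavy Tails

In this appendix $\tau=0$, the realizations are quadratic, and $(\xi,S)$ takes finitely many values. Each step is then an affine map. We write $\Pi_t$ for the product of the linear parts of $t$ consecutive steps.

### C.1 From Matrix Products to Tails

**Lemma 7.** *Suppose that the possible vectors $S\nabla f(w_*;\xi)$ span $\mathbb R^d$. Let $w$ be $w_\infty$, or, for the step sizes of Section 4.1, let $w=w_T$ with $T$ fixed and sufficiently large. Then there is $c>0$ such that*

$$\mathbb P(\|\Pi w+z\|\ge c\|\Pi\|)\ge c$$

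*for every matrix $\Pi$ and every vector $z$.*

*Proof.* The mean $\bar w_t=\mathbb Ew_t$ follows gradient descent on $F$. It tends to $w_*$, and it equals $w_*$ under the invariant law.

The affine hull of the support of $w_t$ contains $\bar w_t$. Since the steps are affine, the affine hull of the support of $w_{t+1}$ contains all the points $\bar w_t-\eta_td_\xi S\nabla f(\bar w_t;\xi)$.

The vectors $d_\xi S\nabla f(w_*;\xi)$ span $\mathbb R^d$ and have mean zero, so their affine hull is $\mathbb R^d$. This remains true when $w_*$ is replaced by a nearby point. Hence the support of $w$ contains $d+1$ affinely independent points.

Take small balls around these points. For some $c>0$, each ball has probability at least $c$, and every hyperplane is at distance at least $c$ from one of the balls. Choose a unit vector $u$ with $\|\Pi^\top u\|=\|\Pi\|$, and apply this to the hyperplane $\{v:\langle u,\Pi v+z\rangle=0\}$. ∎

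Starting the chain from its invariant law and conditioning on the subsequent steps, we obtain

$$\mathbb E\|w_\infty-w_*\|^p\ge c^{p+1}\sup_t\mathbb E\|\Pi_t\|^p.\tag{6}$$

For Theorems 3 and 6 we rescale to $L=1$. It then suffices to give an example in $\mathbb R^2$ for the chain

$$w\mapsto w-\theta S\nabla f(w;\xi),\qquad S\text{ a uniformly chosen coordinate}.\tag{7}$$

Indeed, append $D-2$ coordinates and add half the sum of their squares to every realization. The block filter then selects one of $D$ coordinates. The first two coordinates follow (7) with probability $2/D$ and otherwise do not move. They therefore have the same invariant law as (7).

### C.2 Proof of Theorem 3

Let $e_+=(1,1)/\sqrt2$, $e_-=(1,-1)/\sqrt2$ and $0<\delta\le1/10$. For independent uniform signs $\sigma$ and $y$, put

$$f(w;\sigma,y)=\tfrac12(\langle a_\sigma,w\rangle-y)^2,\qquad a_\sigma=\frac{e_-+\sigma\delta e_+}{\sqrt{1+\delta^2}}.$$

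Then $L=1$, $\mu=\delta^2/(1+\delta^2)$ and $w_*=0$, and Lemma 7 applies. Write $S=(I+\zeta J)/2$, where $\zeta$ is a uniform sign and $J=\operatorname{diag}(1,-1)$ exchanges $e_+$ and $e_-$.

**An invariant cone.** Let $\beta=\theta/(2+2\delta^2)\in(0,1)$. The linear part of (7) sends $ue_++ve_-$ to $u'e_++v'e_-$, where

$$u'=u-\beta(v+\sigma\delta u)(\sigma\delta+\zeta),\qquad v'=v-\beta(v+\sigma\delta u)(1+\zeta\sigma\delta).$$

If $u=1$ and $|v|\le2\delta$, then

$$|v'|\le2\delta-\beta\delta(1-3\delta)\le2\delta-6\beta\delta^2(1+\delta)\le2\delta u'.$$

So every step preserves the cone $\{|v|\le2\delta u\}$.

**Growth in the cone.** Let $x$ be a unit vector in the cone. Put $s=\langle a_\sigma,x\rangle$ and $h=sa_\sigma$, so that $|s|\le3\delta$. Then

$$\|x-\theta Sh\|^2=1-\theta\Big(1-\frac\theta2\Big)s^2-\zeta\theta s\Big\langle Ja_\sigma,\ x-\frac\theta2h\Big\rangle.$$

Both vectors in the inner product equal $e_++O(\delta)$. Expanding to second order and averaging over $\zeta$ gives

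$$\mathbb E_\zeta\|x-\theta Sh\|^p=1+q\theta s^2\Big(\frac{p\theta}4-1+O(\delta)\Big),$$

where the implied constant depends only on $p$ and $\theta$. Since $p\theta>4$, the bracket is bounded below by a positive constant when $\delta$ is small. Also $\mathbb E_\sigma s^2\ge\mu$. Thus $\mathbb E\|\Pi_te_+\|^p$ grows exponentially, and (6) completes the proof. ∎

### C.3 Proof of Theorem 4

The residuals $r_i=\langle a_i,w_*\rangle-y_i$ are not all zero and satisfy $\sum_ir_ia_i=0$. Any $d$ rows of $A$ are independent, so at least $d+1$ residuals are nonzero. The vectors $r_ia_i$ therefore span $\mathbb R^d$. So do their filtered parts, and Lemma 7 applies.

**A pairing with negative determinant.** Let $S_1,\dots,S_D$ now denote the blocks, and order the coordinates block by block. For disjoint ordered lists of rows $I_u$ with $|I_u|=|S_u|$, put

$$K=\sum_{u=1}^D\sum_{l\in I_u}S_ua_la_l^\top.$$

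The rows of $K$ in block $u$ form the matrix $A_{I_u,S_u}^\top A_{I_u}$. Hence

$$\det K=\Big(\prod_u\det A_{I_u,S_u}\Big)\det A_{(I_1,\dots,I_D)}.$$

Fix all entries of the lists except the last entries of $I_1$ and $I_2$. This uses $d-2$ rows. Since $n>d$, we can choose three further rows, labeled $1,2,3$. For distinct $i,j\in\{1,2,3\}$, complete $I_1$ with $i$ and $I_2$ with $j$, and call the resulting matrix $K_{ij}$.

Then $\det K_{ij}=\alpha_i\beta_j\delta_{ij}$, where all factors are nonzero and $\delta_{ij}=-\delta_{ji}$. Therefore

$$\prod_{i\ne j}\det K_{ij}=-\prod_i\alpha_i^2\beta_i^2\prod_{i<j}\delta_{ij}^2<0.$$

One of these matrices, which we call $K$, has negative determinant. It has a real eigenvector $v$ with $Kv=-\lambda v$ and $\lambda>0$.

**An expanding sequence of steps.** We use Lyapunov's classical instability argument. Choose $\nu\in(0,2\lambda)$ such that $-\nu$ is not a sum of two eigenvalues of $K$. The equation

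$$K^\top P+PK+\nu P=-I$$

has a unique solution $P$, which is symmetric. It satisfies $v^\top Pv=\|v\|^2/(2\lambda-\nu)>0$.

Call a *round* the $d$ steps that use the pairs $(l,S_u)$ appearing in $K$, in a fixed order. A round has probability $(nD)^{-d}$. If it starts at time $t$, its linear part is $U=I-D\eta_t(K+E_t)$. Here $\|E_t\|=O(\eta)$ for a constant step size, and $\|E_t\|=O(\eta_t+1/t)$ for the step sizes of Section 4.1. When $\eta$ is small, or $t$ is large,

$$U^\top PU=P+D\eta_t(\nu P+I)+O(\eta_t\|E_t\|+\eta_t^2)\succeq(1+\nu D\eta_t)P.$$

Iterate this inequality and evaluate it at $v$. The linear part $\Pi$ of $m$ consecutive rounds starting at time $T$ satisfies

$$\|\Pi\|^2\ge c\prod_{j<m}(1+\nu D\eta_{T+jd}).\tag{8}$$

For a small constant step size, start from the invariant law. Lemma 7 and (8) give

$$\mathbb P\big(\|w_\infty-w_*\|\ge c'_\eta e^{\nu D\eta m/4}\big)\ge c'_\eta(nD)^{-dm}\qquad(m\ge1).$$

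This is the stated power law. The lower bound on $p_*$ follows from Theorem 2. ∎

## Appendix D. Large Step Sizes and Batches

### D.1 Proof of Theorem 5

Constants in this proof do not depend on $p$.

We first record the pathwise bound of Nguyen et al. in a form suited to inconsistent reads. Let $R_t=\|x_0\|+G/L+\sum_{j<t}\|s_j\|$. Then $\|\hat w_t-w_*\|+G/L\le R_t$, so $R_{t+1}\le(1+\eta_tLD)R_t$. Hence

$$V_t\le(1+\tau)R_t^2\le C\exp(Ct^{1-\gamma}).\tag{9}$$

Take $p$ large and $\epsilon=1/2$. Let $T$ be the first time with $\eta_TL\bar D(p+6\tau)\le2$, so that $T\asymp p^{1/\gamma}$. Whenever Lemma 2 applies, $\rho_t\ge c\eta_t$ and so $B_t\le Cp^2\eta_t$.

For $t\le T$ we have $N_t\le K_p$, with the following choices.

- If $D\ge2$, take $K_p=\exp(Cp^{(1-\gamma)/\gamma})$, by (9).
- If $D=1$, take $K_p=Cp^2$, because Lemma 2 applies from a time that does not depend on $p$.

For large $p$ and $t\ge T$ we have $B_t\le K_p\eta_t/\eta_T$ and

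$$e^{-\rho_t/(p\bar D)}\le e^{-\mu\eta_t/16}\le\eta_{t+1}/\eta_t.$$

By induction, $N_t\le K_p\eta_t/\eta_T$ for all $t\ge T$. Once $\gamma q\ge2$,

$$\mathbb EM^p\le\sum_t\mathbb E\|x_t\|^p\le(2T+2)K_p^q.$$

The sum is finite, so $x_t\to0$ almost surely. The right side is at most $(Cp)^p$ for $D=1$, and at most $\exp(Cp^{1/\gamma})$ for $D\ge2$. Markov's inequality with $p=cr$, respectively $p=c(\ln r)^{\gamma/(1-\gamma)}$, gives the upper bounds.

For the lower bound, apply Lemma 7 and (8) from a fixed large time. They give $\mathbb P(M\ge c\exp(cm^{1-\gamma}))\ge c(nD)^{-dm}$ for all $m$. Take $m$ to be a sufficiently large multiple of $(\ln r)^{1/(1-\gamma)}$. ∎

### D.2 Proof of Theorem 6: The Heavy-Tailed Example

Let $8\delta=(k\ln(ek))^{-1/3}$. On $\mathbb R^2$, with coordinates $(u,v)$, take

$$f(u,v;a,y)=\tfrac14(u-av-y)^2.$$

Here $y$ is a uniform sign. Independently, $a=1$ with probability $1/(2k)$, and $a=\delta$ otherwise. Every realization is convex and 1-smooth, $F$ is strongly convex, and $w_*=0$. Lemma 7 applies to the batch recursion.

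With bars denoting batch averages, the two linear updates in (7) are

$$u\leftarrow\Big(1-\frac\theta2\Big)u+\frac\theta2\bar a\,v,\qquad v\leftarrow\Big(1-\frac\theta2\overline{a^2}\Big)v+\frac\theta2\bar a\,u.$$

Both preserve the nonnegative quadrant. Consider the following cycle.

1. Update $u$ for $\lceil2/\theta\rceil$ steps, each with at least $\lceil8\delta k\rceil$ samples having $a=1$. Then $\bar a\ge8\delta$, and at the end $u\ge4\delta v$. Each such step has probability at least $\frac12(2k)^{-\lceil8\delta k\rceil}$.
2. Update $v$ for $\lceil2/(\theta\delta^2)\rceil$ steps, with all samples having $a=\delta$. At the end $v\ge u/(2\delta)$. Each such step has probability at least $1/4$.

The cycle at least doubles $v$, and its probability is at least $\exp(-C(k\ln(ek))^{2/3}/\theta)$. If $2^p$ exceeds the reciprocal of this number, then $\mathbb E\|\Pi_t\|^p$ is unbounded. Now apply (6). ∎

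### D.3 Proof of Theorem 6: The Moment Bound

A batch average is itself convex and $L$-smooth, so Theorem 2 covers all $k$ below any absolute constant. We may therefore assume that $k$ is large.

Normalize $L=1$, $w_*=0$ and $F(0)=0$. Put

$$\ell=c_0(k\ln k)^{2/3},\qquad p=\ell/\theta,\qquad\lambda=200\ell.$$

For a small absolute $c_0$ and all large $k$,

$$1\le\ell\le10^{-5}k,\qquad k\ln(2\sqrt\lambda)\ge240\,\ell\sqrt\lambda.\tag{10}$$

We use the Lyapunov function $V(x)=\|x\|^2+2\lambda F(x)$. Fix $x\ne0$, and write $V=V(x)$, $m=\nabla F(x)$ and $v=x+\lambda m$. Since $\|m\|^2\le2F(x)$,

$$\lambda\|m\|^2\le V,\qquad\|v\|^2\le(1+\lambda)V.\tag{11}$$

In particular $\sqrt{V(\cdot)}$ is $\sqrt{1+\lambda}$-Lipschitz.

Let $h_i=\nabla f(x;\xi_i)-\nabla f(0;\xi_i)$ and $h=\frac1k\sum_ih_i$. We first study $x'=x-\eta d_\xi Sh$, where $\xi$ denotes the batch. Define

$$Z=\frac{\sqrt\lambda\,\|h-m\|}{\sqrt V},\qquad\Gamma=3\ell\min\{Z,Z^2\},\qquad\omega=\frac{\ell\langle x,h\rangle}V,\qquad\chi=\frac{2\lambda F(x)}V.$$

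Note that $\omega\ge0$ and $\mu/2\le\chi\le1$.

**Expectation over the filter.** Let $\Delta(S)=-2\theta\langle v,Sh\rangle+(1+\lambda)\theta^2\|Sh\|^2$. By (11), $\Delta(S)\ge-V$. By smoothness, $V(x')\le V+(d_\xi/D)\Delta(S)$. Lemma 6 gives

$$\frac{\mathbb E[V(x')^q\mid\xi]}{V^q}\le1+\frac2D(\Psi-1),\qquad\Psi=\frac12\sum_\pm\Big(1+\frac{\Delta(S_\pm)}V\Big)^q.\tag{12}$$

We claim that

$$\Psi\le\Big(1-\frac12\min\Big\{\omega,\frac12\Big\}\Big)e^\Gamma.\tag{13}$$

If $Z>1$, then (11) gives

$$\sqrt{V+\Delta(S)}\le\sqrt V+\sqrt{1+\lambda}\,\theta\|h\|\le\sqrt V(1+2.01\theta Z).$$

So $\Psi\le e^{2.01\ell Z}\le\frac34e^\Gamma$, which proves (13) in this case.

Suppose that $Z\le1$. Use the identity

$$-2\langle m,Sh\rangle=\|S(h-m)\|^2-\|Sm\|^2-\|Sh\|^2$$

and the bound $(1+\lambda)\theta\le3\lambda/4$. They give

$$\frac{q\Delta(S_\pm)}V\le z_\pm-u_\pm+\frac\ell2Z^2,\qquad z_\pm=-\frac{\ell\langle x,S_\pm h\rangle}V,\quad u_\pm=\frac{25\ell^2\|S_\pm h\|^2}V.$$

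Here $25z_\pm^2\le u_\pm$ and $z_++z_-=-\omega$. There are two cases.

- If both $u_\pm\le1$, then $|z_\pm|\le1/5$ and $e^{z_\pm-u_\pm}\le e^{z_\pm-z_\pm^2}\le1+z_\pm$. The average of the two exponentials is at most $1-\omega/2$.
- Otherwise one of the exponents $z_\pm-u_\pm$ is at most $-4/5$, and the other is at most $1/100$. The average is at most $3/4$.

This proves (13).

**The gain.** The variable $\omega$ is a sum of $k$ independent terms in $[0,1]$. By convexity of $F$, we have $\mathbb E\omega\ge\ell F(x)/V=\chi/400$. Hence $\mathbb Ee^{-\omega}\le e^{-\mathbb E\omega/2}\le e^{-\chi/800}$, and

$$\frac12\,\mathbb E\min\Big\{\omega,\frac12\Big\}\ge\frac14\,\mathbb E(1-e^{-\omega})\ge\frac\chi{4000}.\tag{14}$$

**The loss.** By Lemma 4, $\mathbb EZ^2\le\chi/k$. Thus

$$\mathbb E[(e^\Gamma-1)\mathbf 1_{\Gamma<1}]\le2\,\mathbb E\Gamma\le6\cdot10^{-5}\chi.$$

Next apply Lemma 5 to the vectors $(h_i-m)/\sqrt V$, with $a=2$ and $\sigma^2=k\chi/\lambda$:

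$$\mathbb P(Z\ge z)\le2\Big(\frac{2z\sqrt\lambda}\chi\Big)^{-kz/(4\sqrt\lambda)}.$$

For $z\ge(3\ell)^{-1/2}$ we have $kz/(4\sqrt\lambda)\ge1$ and $2z\sqrt\lambda>e$. Since $(\ln t)/t$ decreases for $t\ge e$, we also have $\ln(2z\sqrt\lambda)\ge\min\{z,1\}\ln(2\sqrt\lambda)$. By (10),

$$\mathbb P(Z\ge z)\le2\chi\exp(-60\ell\min\{z,z^2\}).$$

That is, $\mathbb P(\Gamma\ge s)\le2\chi e^{-20s}$ for $s\ge1$. Integrating gives $\mathbb E[e^\Gamma\mathbf 1_{\Gamma\ge1}]\le10^{-7}\chi$. Altogether,

$$\mathbb Ee^\Gamma\le1+10^{-4}\chi.\tag{15}$$

**Conclusion.** Since $e^\Gamma\ge1$, inequalities (13)–(15) give $\mathbb E\Psi\le1-10^{-4}\chi$. By (12),

$$\mathbb EV(x')^q\le(1-10^{-4}\mu/D)\,V(x)^q,$$

and this also holds at $x=0$. The actual next iterate differs from $x'$ by at most $\eta DG$. The Lipschitz bound on $\sqrt{V(\cdot)}$ and Minkowski's inequality give

$$\big(\mathbb EV(x_{t+1})^q\big)^{1/p}\le(1-10^{-4}\mu/D)^{1/p}\big(\mathbb EV(x_t)^q\big)^{1/p}+\sqrt{1+\lambda}\,\eta DG.$$

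The moment of order $p$ is therefore bounded uniformly in $t$, and $p_*\ge\ell/\theta$. ∎
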